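# Hold-Out Tuning in Mildly Misspecified Moment Restriction Models: Minimax Regret and a Sharp Threshold at One Third

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing a regularization parameter amounts to competing with the best of $M$ fitted models. We determine how well this can be done from a validation sample of size $n$ when the models consist of $r\ge2$ moment restrictions and are judged by the Kullback–Leibler information criterion (KLIC). Let $\delta^2/2$ bound the KLIC of the best candidate, and let $\tau\ge8$ bound the ill-posedness of differences between candidates. We assume bounded moment functions with nondegenerate second moments, $\log M\le r$, and that $r^4/n$ and $r\delta^2$ are below a small constant. We find the order of the minimax regret, over all rules that select or average candidates, whenever $\tau\delta$ is bounded away from $1/3$. The regret changes abruptly at this value: with the other quantities fixed, it is of order $n^{-1}$ below $1/3$ and $n^{-1/2}$ above. A criterion with no tuning constant, which averages two candidates, is optimal on both sides. For moment functions that are linear in the parameter, it returns the average of two penalized estimates.

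**Keywords:** Empirical likelihood, Minimax regret, Misspecification, Model averaging, Weak identification.

## 1. Introduction

A penalized estimator produces one fitted model for each value of its regularization parameter. A researcher who regards all of these models as approximations wants to end up nearly as close to the data generating process (DGP) as the best of them. The shortfall is the regret of the tuning rule.

Criteria for comparing moment restriction models go back to Andrews and Lu (2001) and Hong, Preston, and Shum (2003). Chib, Shin, and Simoni (2018) proved selection consistency for a fixed list of possibly misspecified models. Ando and Sueishi (2019) proposed to tune the penalized empirical likelihood (PEL) estimator of Leng and Tang (2012) by its Kullback–Leibler information criterion (KLIC). They calculated the bias, of order $n^{-1}$, of the empirical likelihood (EL) estimate of their loss. That calculation leaves open how good the tuned estimator is, and whether any rule can compete with the best candidate to a precision of order $n^{-1}$.

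This paper determines the best possible precision for rules based on a validation sample. We work with bounded moment functions, a number of moments $r$ of order at most $n^{1/4}$, and a best KLIC below a small multiple of $1/r$. For fixed $r$, this permits misspecification that does not vanish with $n$.

The answer depends on the product of the misspecification $\delta$ and the ill-posedness $\tau$. If $\tau\delta<1/3$, regret of order $n^{-1}$ is attainable by averaging two candidates, although for $\delta>0$ it is not attainable by selecting one. If $\tau\delta>1/3$, every rule has worst-case regret of order at least $n^{-1/2}$. Our upper and lower bounds match jointly in $n$, $r$, $\delta$, $\tau$, and the number of candidates. The same constant $1/3$ is the sharp threshold for uniqueness of the EL pseudo-true value in linear models.

Several lines of work are related. In regression, the optimal regret against $M$ candidates is $(\log M)/n$, and attaining it requires averaging (Tsybakov 2003; Audibert 2008). Our criterion is a two-point version of Q-aggregation (Dai, Rigollet, and Zhang 2012; Lecué and Rigollet 2014), and midpoints were also used by Kanade, Rebeschini, and Vaškevičius (2022). That theory concerns the expectation of a known convex loss. The KLIC involves an inner maximization and need not be convex, and we find exactly where its convexity can fail.

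For instrumental variable (IV) regression, Li et al. (2024) and Tan and Syrgkanis (2026) gave guarantees for model selection and tuning under source conditions, with squared-error losses. Kleibergen and Zhan (2021) compared misspecification with identification strength in order to interpret the pseudo-true value of continuously updated GMM. Hansen and Lee (2021) used mild misspecification to prove convergence of iterated GMM. The role of $\sqrt r$ is familiar from work on many weak instruments (Newey and Windmeijer 2009; Mikusheva and Sun 2022). To our knowledge, neither the minimax KLIC regret nor the threshold has been obtained before.

## 2. KLIC and Regret

Consider an i.i.d. validation sample $y_1,\dots,y_n$ with law $\mu$. We write $E$ and $E_n$ for population and sample means. For a bounded function $f$ with values in $\mathbb R^r$, define
$$
K(f)=\sup\{E[\log(1-\lambda'f)]:\ \lambda\in\mathbb R^r,\ \lambda'f<1\ \ \mu\text{-a.s.}\}.\tag{2.1}
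$$
This is the dual form of the KLIC between $\mu$ and the set of distributions under which $f$ has mean zero (Chen, Hong, and Shum 2007). Replacing $\mu$ by the empirical distribution gives the EL statistic $\hat K(f)\in[0,\infty]$.

Let $m(y,\theta)$ be a moment function. Let $\hat\theta_1,\dots,\hat\theta_M$ be PEL estimates for $M\ge2$ values of the regularization parameter, computed from an independent training sample. We condition on that sample and regard
$$
m_j=m(\cdot,\hat\theta_j),\qquad j=1,\dots,M,
$$
as given functions. Hence the penalty, the dimension of $\theta$, and the optimization algorithm are unrestricted. The loss of candidate $j$ is $K(m_j)$. Ando and Sueishi (2019) evaluate the expectation in (2.1) at the estimated multiplier. We use the supremum, so that the loss is nonnegative and depends only on the fitted restrictions.

A *rule* is a data-dependent probability vector $w$. Its regret is
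$$
K\Big(\sum_{j}w_jm_j\Big)-\min_jK(m_j).
$$
A *selection rule* always puts all its weight on one candidate. If $m$ is affine in $\theta$, as in linear and series IV models, then $\sum_jw_jm_j$ is the moment function at the averaged estimate $\sum_jw_j\hat\theta_j$. For nonlinear $m$ the results below still hold, but an average of moment functions need not correspond to a parameter value.

Put $m_{jk}=(m_j+m_k)/2$ and $\Omega_{jk}=E[m_{jk}m_{jk}']$, including the case $j=k$. Our results use three conditions.

**(A.1)** For all $j,k$, $\|m_j\|^2\le Br$ almost surely and $B^{-1}I\preceq\Omega_{jk}\preceq BI$.

**(A.2)** $\min_jK(m_j)\le\delta^2/2$.

**(A.3)** For all $j,k$, the difference $D=m_j-m_k$ satisfies
$$
E[DD']\preceq\tau^2\big(E[D]'\Omega_{jk}^{-1}E[D]\big)\,\Omega_{jk}.
$$

Some boundedness is needed for the loss to be informative. If $\lambda'f$ is unbounded above for every $\lambda\ne0$, then $K(f)=0$ whatever the mean of $f$; see also Schennach (2007).

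In (A.2), $n\delta^2$ plays the role of the noncentrality of a specification test at the best candidate. Condition (A.3) bounds the noise in a difference of candidates relative to its mean. For example, take $m(y,\theta)=z(Y-X'\theta)$, and suppose that the residuals and the contrasts $X'(\hat\theta_j-\hat\theta_k)$ have constant conditional second moments given $z$. Then (A.3) says that each nonzero contrast has uncentered first-stage $R^2$ at least $\tau^{-2}$.

## 3. Pairwise Empirical Likelihood Criterion

Define
$$
\mathrm{PC}(j,k)=\hat K(m_j)+\hat K(m_k)+2\hat K(m_{jk}).
$$
The *pairwise rule* minimizes PC over all pairs, allowing $j=k$, and returns $m_{jk}$. The *hold-out EL rule* selects the candidate that minimizes $\hat K(m_j)$. Both require only concave maximizations over $\lambda$, and neither uses $B$, $\delta$, or $\tau$.

The bounds involve a fast rate and a slow rate:
$$
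F(x)=\frac xn+\min\Big\{\frac{\tau^2rx}{n^2},\frac{\sqrt{rx}}n\Big\},\qquad
S(x)=\frac xn+\frac{\sqrt{rx}}n+\delta\sqrt{\frac xn}.
$$
Throughout, $\eta\in(0,1/3)$ is fixed. The positive constants $c_0,c,C$, and those implicit in $\asymp$, depend only on $B$ and $\eta$.

**Theorem 3.1.** *There exist $c_0$ and $C$ with the following property. Let $\alpha\in(0,1)$ and $x=\log(M/\alpha)$. Assume (A.1), (A.2), $r\delta^2\le c_0$, and $r^4+r^2x\le c_0n$. Then, with probability at least $1-\alpha$:*

*(i) Both rules have regret at most $CS(x)$.*

*(ii) If (A.3) also holds and $\tau\delta\le1/3-\eta$, the pairwise rule has regret at most $CF(x)$, and the hold-out EL rule has regret at most $C\{F(x)+\delta\sqrt{F(x)}\}$.*

To describe the best possible performance, define
$$
\mathcal R=\sup_{m_1,\dots,m_M}\ \inf_{w}\ \sup_{\mu}\ \{\text{0.9-quantile of the regret}\}.
$$
The outer supremum is over sample spaces and candidate lists, and the inner one is over all $\mu$ satisfying (A.1)–(A.3). The rule may depend on the candidates and on $(B,\delta,\tau)$. Define $\mathcal R_{\rm sel}$ in the same way, with the infimum restricted to selection rules. The following is our main result.

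**Theorem 3.2.** *Let $B\ge4$, $r\ge2$, $\tau\ge8$, and $\ell=\log M\le r$. There exists $c_0$ such that, whenever $r\delta^2\le c_0$ and $r^4\le c_0n$,*
$$
\mathcal R\asymp
\begin{cases}
\dfrac{\ell}{n}+\min\Big\{\dfrac{\tau^2r\ell}{n^2},\dfrac{\sqrt{r\ell}}{n}\Big\}&\text{if }\tau\delta\le\dfrac13-\eta,\\[3mm]
\dfrac{\sqrt{r\ell}}{n}+\delta\sqrt{\dfrac{\ell}{n}}&\text{if }\tau\delta\ge\dfrac13+\eta.
\end{cases}
$$
*Moreover, $\mathcal R_{\rm sel}\asymp\mathcal R+\delta\sqrt{\mathcal R}$ in the first case, and $\mathcal R_{\rm sel}\asymp\mathcal R$ in the second. In both cases, the pairwise rule attains the order of $\mathcal R$ and the hold-out EL rule attains the order of $\mathcal R_{\rm sel}$.*

Below the threshold, $\delta$ does not appear in $\mathcal R$. Thus misspecification has no effect on the rate as long as the identification strength $\tau^{-2}$ exceeds $9\delta^2$ by a fixed factor. Beyond the threshold, the rate is that of Theorem 3.1(i), which requires no identification at all. The number of moments also drops out below the threshold if $\tau^2r\le n$.

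For fixed $\delta>0$, every selection rule has worst-case regret of order at least $n^{-1/2}$ on both sides of the threshold. No bias correction of the validation criterion can change this.

The threshold comes from a population inequality.

**Proposition 3.3.** *There exists $c>0$ with the following property. Assume (A.1) and (A.3), and put $\bar\delta^2=2\max\{K(m_j),K(m_k)\}$. If $r\bar\delta^2\le c$ and $\tau\bar\delta\le1/3-\eta$, then*
$$
\frac{K(m_j)+K(m_k)}2-K(m_{jk})\ge c\,\|E[m_j-m_k]\|^2 .
$$

The proof mixes the two distributions that attain $K(m_j)$ and $K(m_k)$. Mixing lowers the divergence, but the mixture does not quite satisfy the averaged restrictions. To leading order, the cost of this violation is at most $2\tau\bar\delta/(1-\tau\bar\delta)$ times the gain. That ratio equals one at $\tau\bar\delta=1/3$.

**Corollary 3.4.** *Let $m(\cdot,\theta)$ be affine on a convex set $\Theta$, with distinct parameters giving functions that are not almost surely equal. Suppose that (A.1) and (A.3) hold for every pair of parameter values, that $\inf_\theta K(m(\cdot,\theta))\le\delta^2/2$, and that $r\delta^2\le c_0$ for a sufficiently small $c_0$. If $\tau\delta\le1/3-\eta$, the KLIC has at most one minimizer. If $\tau\delta\ge1/3+\eta$, there is such a model, with $B=4$, $r=2$, and $\Theta$ an interval, whose KLIC has two minimizers.*

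Theorem 3.1 also gives loss efficiency. Let $K_*=\min_jK(m_j)$ and take $\delta^2=2K_*$. Under (A.1), $2rK_*\le c_0$, and $r^4+r^2\ell=o(n)$, the loss of the hold-out EL rule divided by $K_*$ tends to one in probability whenever $nK_*/(\ell+\sqrt{r\ell})\to\infty$. This requires neither linearity nor identification.

The lower bounds are worst-case statements over candidate lists and do not assert that every PEL path is equally hard. We do not treat rules that reuse the training sample, or the critical window $\tau\delta\to1/3$. We also do not claim that the restriction $r^4\le c_0n$ is necessary.

## Appendix

Constants may change from line to line, and $c_0$ is chosen last. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_2$ for the $L^2$ norm. Let $\Lambda=\{\lambda:\|\lambda\|\le(4Br)^{-1/2}\}$.

### A. Proof of Proposition 3.3

We state the first lemma for a general distribution, so that it also applies to the empirical one.

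**Lemma 1.** *Suppose that $\|f\|^2\le Br$ almost surely and that $E[ff']$ has eigenvalues in $[1/(2B),2B]$. Put $g=Ef$.*

*(i) $K(f)\ge c\min\{\|g\|^2,1/r\}$.*

*(ii) There is $c_1>0$ such that, if $r\|g\|^2\le4c_1$, the supremum in (2.1) is attained at an interior point $\lambda_f$ of $\Lambda$, with $\|\lambda_f\|\le C\|g\|$ and $K(f)\le C\|g\|^2$. The function $p_f=1/(1-\lambda_f'f)$ satisfies*
$$
E[p_ff]=0,\qquad E[p_f]=1,\qquad g=-E[p_fff']\lambda_f.\tag{S.1}
$$

*Proof.* Let $\Phi_f(\lambda)=E\log(1-\lambda'f)$. On $\Lambda$ we have $|\lambda'f|\le1/2$, so $-\nabla^2\Phi_f$ has eigenvalues in $[c,C]$. Therefore
$$
-\lambda'g-C\|\lambda\|^2\le\Phi_f(\lambda)\le-\lambda'g-c\|\lambda\|^2\qquad(\lambda\in\Lambda).
$$
For (i), take $\lambda$ in the direction $-g$, with length a small multiple of $\min\{\|g\|,r^{-1/2}\}$. In (ii), the upper bound is negative on the boundary of $\Lambda$. There is thus an interior maximizer, which is global by concavity, and the same upper bound controls $\|\lambda_f\|$ and $K(f)$. The first-order condition and the identity $p_f=1+p_f\lambda_f'f$ give (S.1). □

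We now prove the proposition. Write $f_+=m_j$, $f_-=m_k$, $f=m_{jk}$, $D=f_+-f_-$, and $\epsilon=\sqrt r\,\bar\delta$. For small $\epsilon$, Lemma 1(i) shows that the means of $f_\pm$, and hence of $f$, have norm at most $C\bar\delta$. Lemma 1(ii) then applies, and $p_\pm=p_{f_\pm}$ and $p_f$ are uniformly within $C\epsilon$ of one.

Multiply all moment functions by $\Omega_{jk}^{-1/2}$. This leaves the KLIC and the functions $p$ unchanged, and changes norms by bounded factors. With $d=\|ED\|$, we now have $E[ff']=I$ and $E[DD']\preceq\tau^2d^2I$. For every scalar function $h$, it follows that
$$
\|E[fh]\|\le\|h\|_2,\qquad\|E[Dh]\|\le\tau d\|h\|_2.\tag{S.2}
$$

Define $\xi$ and $\zeta$ by $1-p_\pm=\xi\pm\zeta/2$. By (S.1), $Ef_\pm=E[(f\pm D/2)(\xi\pm\zeta/2)]$. Averaging and subtracting these two equations gives
$$
Ef=E[f\xi]+\tfrac14E[D\zeta],\qquad ED=E[f\zeta]+E[D\xi].\tag{S.3}
$$

Since $Ep_\pm=1$, we have $2K(f_\pm)=-2E\log p_\pm=(1+O(\epsilon))\|1-p_\pm\|_2^2$. Put $a=\tau\|\xi\|_2$, $b=\tau\|\zeta\|_2/2$, and $\vartheta=1/3-\eta/2$. For small $\epsilon$, we obtain $a^2+b^2\le\vartheta^2$. Now (S.2) and (S.3) imply
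$$
d\le\frac{\|\zeta\|_2}{1-a}\le\frac{\|\zeta\|_2}{1-\vartheta},\qquad
\tau\|Ef\|\le a+\frac{b^2}{1-a}\le\vartheta.\tag{S.4}
$$
The last inequality uses $b^2\le(\vartheta-a)(\vartheta+a)$ and $\vartheta+a\le1-a$. The third identity in (S.1) then gives $\tau\|\lambda_f\|\le(1+C\epsilon)\vartheta$.

Let $\bar p=(p_++p_-)/2=1-\xi$. Then $E\bar p=1$, and $E[\bar pf]=E[D\zeta]/4$ by (S.3). Applying $\log t\le t-1$ to $t=\bar p(1-\lambda_f'f)$ yields
$$
K(f)\le-E\log\bar p-\tfrac14\lambda_f'E[D\zeta]
\le-E\log\bar p+(1+C\epsilon)\frac{\vartheta}{1-\vartheta}\frac{\|\zeta\|_2^2}4 .
$$
On the other hand, $p_+p_-=\bar p^2-\zeta^2/4$, so
$$
\frac{K(f_+)+K(f_-)}2+E\log\bar p=-\frac12E\log\Big(1-\frac{\zeta^2}{4\bar p^2}\Big)\ge(1-C\epsilon)\frac{\|\zeta\|_2^2}8 .
$$
Combining the two displays, we get
$$
\frac{K(f_+)+K(f_-)}2-K(f)\ge\Big(1-\frac{2\vartheta}{1-\vartheta}-C\epsilon\Big)\frac{\|\zeta\|_2^2}8 .
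$$
Because $\vartheta<1/3$, the factor in parentheses is bounded below by a positive constant for small $\epsilon$. The first part of (S.4) completes the proof. □

### B. Proof of Theorem 3.1

Let $\mathcal M=\{m_{jk}:1\le j,k\le M\}$. Call $f\in\mathcal M$ *regular* if $r\|Ef\|^2\le c_1$. The midpoint of two regular candidates is regular. Put
$$
\mathcal E(f)=\hat K(f)-K(f)-\frac r{2n},\qquad \sigma(h)=\|E[hh']\|^{1/2},\qquad\rho=\frac{x+\sqrt{rx}}n .
$$

**Lemma 2.** *Assume (A.1) and $r^4+r^2x\le c_0n$. With probability at least $1-\alpha$, the following hold for all $f,h\in\mathcal M$.*

*(a) If $f$ is not regular, then $\hat K(f)\ge c_2/r$, for a constant $c_2>0$.*

*(b) If $f$ is regular, then $|\mathcal E(f)|\le C\{\|Ef\|\sqrt{x/n}+\rho\}$.*

*(c) If $f$ and $h$ are regular, $d=\|E[f-h]\|$, and $s=\sigma(f-h)$, then*
$$
|\mathcal E(f)-\mathcal E(h)|\le C\Big\{(d+s\|Ef\|)\sqrt{\frac xn}+\frac{s\sqrt{rx}}n+\frac xn\Big\}.
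$$

*Proof.* We use Bernstein's inequality and two other standard bounds. First, for $t\ge1$, a mean of i.i.d. Euclidean vectors of norm at most $b$ is within $Cb\sqrt{t/n}$ of its expectation with probability at least $1-e^{-t}$. This follows from the bounded differences inequality, and applies to matrices with the Frobenius norm.

Second, let $W$ be a bounded symmetric kernel with $EW(y,\cdot)=0$. Let $\|W\|_{\rm op}$ be its norm as an operator on $L^2(\mu)$, and put $b_W=\sup_y\|W(y,\cdot)\|_2$. For a universal constant $L$, with probability at least $1-Le^{-t}$,
$$
\Big|\sum_{i\ne i'}W(y_i,y_{i'})\Big|\le L\big(n\|W\|_2\sqrt t+n\|W\|_{\rm op}t+\sqrt n\,b_Wt^{3/2}+\|W\|_\infty t^2\big)\tag{S.5}
$$
(Giné, Latała, and Zinn 2000; Houdré and Reynaud-Bouret 2003). We apply these inequalities to at most $CM^4$ nonrandom functions. Taking $t$ to be a large multiple of $x$ makes the total failure probability at most $\alpha$.

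*Step 1: Localization.* For all $f\in\mathcal M$,
$$
\|E_nf-Ef\|\le C\sqrt{rx/n}\le C\sqrt{c_0/r},\qquad
\|(E_n-E)ff'\|\le Cr\sqrt{x/n}\le C\sqrt{c_0}.
$$
Thus Lemma 1 applies to the empirical distribution. Its first part gives (a). For regular $f$, its second part gives an empirical maximizer $\hat\lambda_f$ in the interior of $\Lambda$.

*Step 2: Expansion.* For regular $f$, define
$$
v_f=p_ff,\qquad H_f=E[v_fv_f'],\qquad W_f(y,z)=v_f(y)'H_f^{-1}v_f(z).
$$
Write $U(W)=n^{-2}\sum_{i\ne i'}W(y_i,y_{i'})$. We have $Ev_f=0$, $\|W_f\|_2^2=r$, $\|W_f\|_{\rm op}=1$, and $b_{W_f}^2+\|W_f\|_\infty\le Cr$. Since $rx\le n$, (S.5) gives
$$
|U(W)|\le C(\|W\|_2\sqrt x+x)/n\quad\text{for }W=W_f\text{ and }W=W_f-W_h.\tag{S.6}
$$
The diagonal $W_f(y,y)$ has mean $r$, and its sample mean is within $Cr\sqrt{x/n}\le C$ of $r$. Hence $\bar v=E_nv_f$ satisfies
$$
\bar v'H_f^{-1}\bar v=\frac rn+U(W_f)+O(1/n),\qquad\|\bar v\|^2\le C\frac{r+x}n .
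$$

The empirical objective is strongly concave on $\Lambda$ and has gradient $-\bar v$ at $\lambda_f$. Therefore $\|\hat\lambda_f-\lambda_f\|\le C\|\bar v\|$. On the segment between these points, its negative Hessian differs from $H_f$ by at most
$$
\|(E_n-E)v_fv_f'\|+C\sqrt r\,\|\bar v\|\le Cr\sqrt{x/n}.
$$
The first-order condition and Taylor's formula now give
$$
\hat K(f)=E_n\log(1-\lambda_f'f)+\tfrac12\bar v'H_f^{-1}\bar v+O\Big(r\sqrt{\frac xn}\,\frac{r+x}n\Big).
$$
The remainder is $O(x/n)$, because $r^4\le n$, $r^2x\le n$, and $x\ge\log2$. We conclude that
$$
\mathcal E(f)=(E_n-E)\log(1-\lambda_f'f)+\tfrac12U(W_f)+O(x/n).\tag{S.7}
$$
The logarithm is bounded and has $L^2$ norm at most $C\|Ef\|$. Bernstein's inequality and (S.6) prove (b).

*Step 3: Differences.* Let $\varphi(t)=t/(1-t)$. Since $\nabla\Phi_f(\lambda_f)=0$,
$$
\nabla\Phi_h(\lambda_f)=E[f-h]+E[(f-h)\varphi(\lambda_f'f)]+E[h\{\varphi(\lambda_f'f)-\varphi(\lambda_f'h)\}].
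$$
By the Cauchy–Schwarz inequality, this vector has norm at most $C(d+s\|Ef\|)$. Strong concavity of $\Phi_h$ gives the same bound for $\|\lambda_f-\lambda_h\|$, and hence
$$
\|\lambda_f'f-\lambda_h'h\|_2\le C(d+s\|Ef\|).\tag{S.8}
$$
Bernstein's inequality now bounds the difference of the first terms in (S.7) as required.

Next, (S.8), $\|h\|\le C\sqrt r$, and $\sqrt r\|Ef\|\le C$ imply $\sigma(v_f-v_h)\le C(s+\sqrt r\,d)$. The same bound follows for $\|H_f-H_h\|$ and $\|H_f^{-1}-H_h^{-1}\|$. A kernel $a(y)'Ab(z)$ has $L^2$ norm at most $\sqrt r\,\sigma(a)\|A\|\sigma(b)$. Changing the three factors of $W_f$ one at a time therefore gives
$$
\|W_f-W_h\|_2\le C(\sqrt r\,s+rd).
$$
Insert this into (S.6) and use $rd\sqrt x/n\le d\sqrt{x/n}$ to obtain (c). □

We prove the theorem on the event of Lemma 2. Write $F=F(x)$, $S=S(x)$, $K_j=K(m_j)$, and $K_{jk}=K(m_{jk})$, and similarly for $\hat K$. Let $*$ index a best candidate, let $l$ be chosen by the hold-out EL rule, and let $(j,k)$ minimize PC.

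*Part (i).* By Lemma 1, $m_*$ is regular and $\|Em_*\|\le C\delta$. By Lemma 2(b), $4\hat K_*\le C\{\delta^2+(r+x)/n\}<c_2/r$. Since $\mathrm{PC}(j,k)\le4\hat K_l\le4\hat K_*$, Lemma 2(a) shows that $m_j,m_k,m_l$ are regular. Using also $\hat K_j,\hat K_k\ge\hat K_l$, we obtain
$$
\hat K_{jk}\le\hat K_l\le\hat K_*,\qquad
\max\{\hat K_j,\hat K_k\}\le\hat K_*+2(\hat K_*-\hat K_{jk}).\tag{S.9}
$$

For regular $f$, Lemmas 1 and 2(b) give $|\mathcal E(f)|\le C\{\sqrt{(K(f)-K_*)_+\,x/n}+S\}$. Solving the resulting quadratic inequality shows that, for $t\ge0$,
$$
\hat K(f)\le\hat K_*+t\quad\Longrightarrow\quad
(K(f)-K_*)_++|\mathcal E(f)|\le C(t+S).\tag{S.10}
$$
Taking $t=0$ and using (S.9) proves (i).

*Part (ii).* Let $c_3\le1$ be a small constant, specified below. Suppose first that $\tau^2\rho\ge c_3$. Then $\delta^2\le C\rho$, so $S\le C\rho$. If $x\ge r$, then $\rho\le2x/n$. If $x<r$, then $\rho\le2\sqrt{rx}/n$ and $\tau^2rx/n^2\ge(c_3/2)\sqrt{rx}/n$. In either case $S\le CF$, and (i) suffices.

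Suppose now that $\tau^2\rho<c_3$. Then $F=x/n+\tau^2rx/n^2$ and $\tau^2S\le c_3+\sqrt{c_3}$. Put $d_i=\|E[m_i-m_*]\|$. Conditions (A.1) and (A.3) imply $\sigma(m_i-m_*)\le B\tau d_i$. Apply Lemma 2(c) with $f=m_*$ and use $\tau\delta\le1/3$. For all regular candidates $m_i,m_{i'}$, this gives
$$
|\mathcal E(m_{ii'})-\mathcal E(m_*)|\le C\{\max(d_i,d_{i'})\sqrt F+F\}.\tag{S.11}
$$

For the hold-out EL rule, we get $K_l-K_*\le C(d_l\sqrt F+F)$. Lemma 1 gives $d_l\le C(\delta+\sqrt{K_l-K_*})$, and so $K_l-K_*\le C(F+\delta\sqrt F)$.

For the pairwise rule, we may assume that $K_{jk}>K_*$. Then (S.10) gives
$$
\hat K_*-\hat K_{jk}\le|\mathcal E(m_*)|+|\mathcal E(m_{jk})|\le CS.
$$
By (S.9) and (S.10), $K_j$ and $K_k$ are at most $\delta^2/2+CS$. Choose $c_3$ so small that $\tau^2(\delta^2+2CS)\le(1/3-\eta/2)^2$. We also have $r(\delta^2+2CS)\le Cc_0$. Proposition 3.3, with $\eta/2$ in place of $\eta$, now yields
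$$
\Gamma_i:=\tfrac12(K_i+K_*)-K_{i*}\ge cd_i^2,\qquad i\in\{j,k\}.
$$

Let $\hat\Gamma_i$ be the empirical counterpart of $\Gamma_i$. Adding the inequalities $\mathrm{PC}(j,k)\le\mathrm{PC}(j,*)$ and $\mathrm{PC}(j,k)\le\mathrm{PC}(k,*)$ gives
$$
\hat K_{jk}-\hat K_*\le-\tfrac12(\hat\Gamma_j+\hat\Gamma_k).
$$
Use (S.11) to replace empirical by population quantities, noting that the common term $r/(2n)$ cancels. With $d=\max(d_j,d_k)$, we obtain
$$
K_{jk}-K_*\le-cd^2+Cd\sqrt F+CF\le C'F.\qquad\square
$$

### C. Proofs of Theorem 3.2 and Corollary 3.4

The upper bounds follow from Theorem 3.1 with $\alpha=0.1$. For the lower bounds, we place copies of a small model in many cells and give each copy an unknown sign. Mixing over signs is a standard device in minimax testing (Ingster and Suslina 2003).

**A common construction.** Let $V$ be a bounded random vector whose law $\pi$ is invariant under $V\mapsto-V$. For each letter $a$ of a finite alphabet $\mathcal A$, let $f_a$ be a linear function of $V$ with values in $\mathbb R^{r_0}$, where $r_0\le r$. Let $\phi$ and $\psi_a$ be scalar linear functions of $V$ with
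$$
|\phi|\le s,\qquad|\psi_a|\le t,\qquad t\le s\le1/4 .
$$
Write $K^a$ for the KLIC under $(1+\phi+\psi_a)\pi$. By symmetry, this change of measure leaves the second moments of $V$ unchanged.

Put $N=\lfloor r/r_0\rfloor$ and fix $0<\chi<1-1/|\mathcal A|$. In our applications, $r_0$, $|\mathcal A|$, and $\chi$ depend only on $\eta$. There exist words $(a_{1j},\dots,a_{Nj})\in\mathcal A^N$, $j=1,\dots,M'$, any two of which differ in at least $\chi N$ positions, with
$$
2\le M'\le M,\qquad\log M'\ge c\ell .
$$
Indeed, two random words violate the distance requirement with probability at most $e^{-cN}$, by Hoeffding's inequality. The claim follows from a union bound, the inequality $\ell\le r$, and the existence of two words that differ everywhere. If $r$ is bounded by a constant, those two words suffice and we may take $\chi=1$.

An observation consists of $V$ and a cell label $z$ that is uniform on $\{1,\dots,N\}$. With $e_z$ the $z$th unit vector, the candidates are
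$$
m_j=\sqrt N\,e_z\otimes f_{a_{zj}}(V).
$$
We append the same $r-Nr_0$ independent random signs to every candidate. We repeat candidates to obtain a list of length $M$, and merge the weights of repeated candidates. For $\omega\in\{-1,1\}^N$, let $\mu_{j,\omega}$ be the law under which $V$, given $z=i$, has density $1+\omega_i(\phi+\psi_{a_{ij}})$ with respect to $\pi$.

The appended signs do not affect the KLIC, by Jensen's inequality. The maximization in (2.1) separates across cells, and $\omega_i$ can be removed by replacing $V$ with $-V$. Thus, under $\mu_{j,\omega}$,
$$
K\Big(\sum_kw_km_k\Big)=\frac1N\sum_{i=1}^NK^{a_{ij}}\Big(\sum_bp_{ib}f_b\Big),\qquad p_{ib}=\sum_{k:\,a_{ik}=b}w_k.\tag{S.12}
$$

**Lemma 3.** *Suppose that $nt^2\min\{1,ns^2/r\}\le c\ell$ for a sufficiently small $c$. Suppose also that, for every $a$ and every probability vector $p$ on $\mathcal A$,*
$$
K^a\Big(\sum_bp_bf_b\Big)-K^a(f_a)\ge\Delta(1-p_a)^2.\tag{S.13}
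$$
*Then every rule has regret at least $\chi^2\Delta/4$ with probability greater than $0.1$ under some $\mu_{j,\omega}$. If (S.13) is assumed only for point masses $p$, the conclusion holds for selection rules.*

*Proof.* Let $P_j$ be the average of $\mu_{j,\omega}^n$ over $\omega$, and define $P_0$ in the same way with all $\psi_a=0$. Given the labels, the cells are independent under these laws.

Consider a cell with $k$ observations and letter $a$. By convexity, its contribution to the Kullback–Leibler divergence $\mathrm{KL}(P_j\|P_0)$ is at most $Ckt^2$. We claim that it is also at most $Ck(k-1)s^2t^2$. The contribution is zero if $k\le1$, and the claim follows from the first bound if $ks^2>1$.

In the remaining case, the density of the cell under $P_0$ is
$$
\tfrac12\prod_{i=1}^k(1+\phi(V_i))+\tfrac12\prod_{i=1}^k(1-\phi(V_i))\ge(1-s^2)^{k/2}\ge\tfrac12 .
$$
The difference of the two densities is the sum, over nonempty sets $I$ of even size, of
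$$
\prod_{i\in I}(\phi+\psi_a)(V_i)-\prod_{i\in I}\phi(V_i).
$$
These terms are orthogonal under $\pi^k$ and are bounded by $|I|t(2s)^{|I|-1}$. The $\chi^2$ divergence, and hence the Kullback–Leibler divergence, is therefore at most
$$
2\sum_{i\ge2}\binom ki i^2t^2(2s)^{2i-2}\le Ck(k-1)s^2t^2 ,
$$
which proves the claim.

The cell counts satisfy $\sum_ik_i=n$ and $E\sum_ik_i(k_i-1)\le n^2/N$. Hence
$$
\mathrm{KL}(P_j\|P_0)\le Cnt^2\min\{1,ns^2/r\}\le0.4\log M'.
$$
Suppose that some estimator recovered a uniformly drawn $j$ with probability at least $0.9$. Under $P_0$ its success probability is at most $1/M'$. By data processing, the average divergence would be at least $0.9\log M'-0.33>0.4\log M'$, a contradiction.

At most one weight exceeds $1/2$. It follows that, under some $\mu_{j,\omega}$, we have $w_j\le1/2$ with probability greater than $0.1$. Finally, $N^{-1}\sum_i(1-p_{i,a_{ij}})\ge\chi(1-w_j)$. By (S.12), (S.13), and Jensen's inequality, the regret is at least $\Delta\chi^2(1-w_j)^2$. □

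**The bound $\mathcal R\ge cF(\ell)$ for every $\delta$.** Let $V=(\varepsilon,X)$ consist of independent random signs. Take $\mathcal A=\{-1,1\}$, $r_0=1$, $\chi=1/4$, and
$$
f_a=\varepsilon+auX,\qquad\phi=sX,\qquad\psi_a=-at\varepsilon,
$$
where $0<u\le1$ and, for a small $c$,
$$
s=\max\Big\{\frac2\tau,\frac{(r\ell)^{1/4}}{\sqrt n}\Big\},\qquad
t^2=c\max\Big\{\frac\ell n,\frac{r\ell}{n^2s^2}\Big\}.
$$
Then $t\le s\le1/4$, $t^2\asymp F(\ell)$, and the first hypothesis of Lemma 3 holds.

Condition (A.1) holds because $\|m_j\|^2\le4r$ and $I\preceq\Omega_{jk}\preceq2I$. For distinct words, $E[DD']\preceq4u^2I$. The matrix $\Omega_{jk}$ is diagonal, with entry one in every cell where the words differ. Hence
$$
E[D]'\Omega_{jk}^{-1}E[D]\ge4u^2s^2\chi\ge4u^2/\tau^2,
$$
which gives (A.3).

Choose $u=t/s$. Under letter $a$, the mean of $\sum_bp_bf_b$ has absolute value $2t(1-p_a)$. In particular $K^a(f_a)=0$, so (A.2) holds for every $\delta$. Lemma 1(i), applied in dimension one, gives (S.13) with $\Delta=ct^2$. This proves the bound.

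**The bound $\mathcal R_{\rm sel}\ge c\delta\sqrt{F(\ell)}$ for $\tau\delta\le1/3$.** Use the same model with $u=c_4\delta/s\le1$, where $c_4$ is small. We may assume that $t\le us/2$, since otherwise the preceding bound suffices. By symmetry it is enough to consider $a=1$.

The mean of $f_1$ lies in $[us/2,us]$. Lemma 1 and (S.1) show that $K^1(f_1)\le\delta^2/2$ for small $c_4$, and that the maximizing multiplier satisfies $\lambda\le-c\delta$. Replacing $\varepsilon$ by $-\varepsilon$ shows that $K^1(f_{-1})$ is the KLIC of $f_1$ under the density $1+sX+t\varepsilon$. Evaluating that objective at the same $\lambda$ gives
$$
K^1(f_{-1})-K^1(f_1)\ge2tE_\pi[\varepsilon\log(1-\lambda f_1)]\ge ct|\lambda|\ge ct\delta .
$$
Lemma 3 for selection rules proves the bound.

**The bound $\mathcal R\ge cS(\ell)$ for $\tau\delta\ge1/3+\eta$.** If $\delta^2\le\sqrt{r\ell}/n$, then $S(\ell)\le3\sqrt{r\ell}/n$ and $F(\ell)\ge\sqrt{r\ell}/(9n)$, so the first bound suffices. Assume therefore that $\delta^2>\sqrt{r\ell}/n$.

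Choose $\varrho\in(1/2,1)$, and put $\beta=1+2\varrho$, so that
$$
(1/3+\eta)\beta\varrho^3\ge1.\tag{S.14}
$$
This is possible because $\beta\to3$ as $\varrho\to1$. Take $\chi=\varrho^2$ and an integer $q$ with $\chi<q/(q+1)$. If $r\le q$, use $q=1$ and $\chi=1$ instead, as permitted for bounded $r$. We take $r_0=|\mathcal A|=q+1$.

*Step 1: The model in one cell.* Under $\pi$, let $X_1$ and $X_2$ be random signs with mean zero and $E[X_1X_2]=\varrho$. Let $\varepsilon$ be independent of them and uniform on the sphere of radius $\sqrt q$ in $\mathbb R^q$. Let $\phi_0$ be the linear combination of $X_1$ and $X_2$ with $E_\pi[\phi_0X_1]=1$ and $E_\pi[\phi_0X_2]=\beta$. For $\theta\in\mathbb R^q$, define
$$
h_\theta=\begin{pmatrix}X_1+\theta'\varepsilon\\ \varepsilon+\theta X_2\end{pmatrix}.
$$
Under the density $1+\delta_0(\phi_0+v'\varepsilon)$, this function has mean $\delta_0g$ and second moment matrix $\Omega(\theta)$, where
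$$
g=\begin{pmatrix}1+\theta'v\\ v+\beta\theta\end{pmatrix},\qquad
\Omega(\theta)=\begin{pmatrix}1+\|\theta\|^2&(1+\varrho)\theta'\\(1+\varrho)\theta&I+\theta\theta'\end{pmatrix}.
$$
Write its KLIC as $\delta_0^2G(\theta,v,\delta_0)/2$.

*Step 2: Concavity of the KLIC.* After rescaling the multiplier, $G$ is the maximum over $\lambda$ of
$$
2\delta_0^{-2}E_\pi\big[\{1+\delta_0(\phi_0+v'\varepsilon)\}\log(1-\delta_0\lambda'h_\theta)\big].
$$
The variables are bounded and $E_\pi h_\theta=0$. This expression therefore extends analytically to $\delta_0=0$, where it equals $-2\lambda'g-\lambda'\Omega(\theta)\lambda$. The implicit function theorem gives a smooth critical point, which is the maximizer by concavity in $\lambda$. Thus $G$ is smooth near the origin, and $G(\theta,v,0)=g'\Omega(\theta)^{-1}g$. Expanding the inverse gives
$$
G(\theta,v,0)=1+\|v\|^2+2(1+\varrho)\theta'v-(1-\varrho^2)\|\theta\|^2+O(\|\theta\|^3+\|v\|^3).
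$$

By continuity, there is a constant $u\in(0,1]$ such that, for $\|\theta\|,\|v\|,|\delta_0|\le u$, the function $G$ is strictly concave in $\theta$ and
$$
G\le\varrho^{-2},\qquad
\Big\|\frac{\partial^2G}{\partial\theta\,\partial v'}-2(1+\varrho)I\Big\|\le\frac12,\qquad
\varrho I\preceq\Omega(\theta)\preceq\varrho^{-1}I.\tag{S.15}
$$
By rotation invariance, $G(\theta,0,\delta_0)$ depends on $\theta$ only through $\|\theta\|$.

*Step 3: The gap.* Let $\gamma_a$, $a\in\mathcal A$, be the unit vertices of a regular simplex in $\mathbb R^q$, so that $\gamma_a'\gamma_b=-1/q$ for $a\ne b$. Set
$$
\delta_0=\varrho\delta,\qquad f_a=h_{u\gamma_a},\qquad\phi=\delta_0\phi_0,\qquad\psi_a=-\delta_0\nu\gamma_a'\varepsilon,
$$
where
$$
\nu=c\max\Big\{\frac1\delta\sqrt{\frac\ell n},\ \frac{\sqrt{r\ell}}{n\delta^2}\Big\}\le c.
$$
Take $s=\delta_0\|\phi_0\|_\infty$ and $t=\sqrt q\,\delta_0\nu$. For small $c$ and $c_0$, we have $\nu,\delta_0\le u$ and $t\le s\le1/4$, and the first hypothesis of Lemma 3 holds.

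At $v=0$, all the points $u\gamma_b$ have the same value of $G$. Integrating the mixed derivative in (S.15) therefore gives, for $b\ne a$,
$$
G(u\gamma_b,-\nu\gamma_a,\delta_0)-G(u\gamma_a,-\nu\gamma_a,\delta_0)
\ge u\nu\{2(1+\varrho)(1+1/q)-1\}\ge u\nu .
$$
Since $h_\theta$ is affine and $G$ is concave in $\theta$, the left side of (S.13) is at least $\delta_0^2u\nu(1-p_a)/2$. Hence (S.13) holds with $\Delta=\delta_0^2u\nu/2\ge cS(\ell)$.

*Step 4: Verification of the conditions.* We have $\|h_\theta\|^2\le4(q+1)$ for $\|\theta\|\le1$. Together with (S.12) and (S.15), this gives (A.1) and (A.2).

In a cell where two words differ, the difference of the cell moment functions is $(\zeta'\varepsilon,\zeta'X_2)'$ with $\zeta=u(\gamma_a-\gamma_b)$. The length $L=\|\zeta\|$ is the same for all $a\ne b$. This difference has second moment matrix $\mathrm{diag}(L^2,\zeta\zeta')\preceq L^2I$, and its mean has norm at least $\delta_0\beta L$. Consequently, for distinct words,
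$$
E[DD']\preceq\varrho^{-1}L^2\Omega_{jk},\qquad
E[D]'\Omega_{jk}^{-1}E[D]\ge\varrho\chi\delta_0^2\beta^2L^2\ge\varrho^5\delta^2\beta^2L^2 .
$$
Thus (A.3) holds if $\tau\delta\beta\varrho^3\ge1$, which follows from (S.14). Lemma 3 gives $\mathcal R\ge cS(\ell)$. Since $\mathcal R_{\rm sel}\ge\mathcal R$, Theorem 3.2 is proved. □

**Proof of Corollary 3.4.** Suppose that $\tau\delta\le1/3-\eta$. The midpoint of two minimizers cannot have a smaller KLIC, so Proposition 3.3 shows that their moment functions have equal means. By (A.3), the functions are then almost surely equal, and the minimizers coincide.

Suppose that $\tau\delta\ge1/3+\eta$. Take the model $h_\theta$ with $q=1$, $v=0$, $\delta_0=\varrho\delta$, and $\Theta=[-u,u]$. The calculation in Step 4, with one cell and $\chi=1$, verifies the conditions for every pair of parameter values. The KLIC is even and strictly concave on $\Theta$, so both $u$ and $-u$ minimize it. □
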